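\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{tikz}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{op}[theorem]{Open Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\title[A Short Proof of Exponential Lower Bounds for Every Shadow Rule]{A Short Proof of Exponential Lower Bounds for Every Shadow Pivot Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

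\begin{abstract}
A shadow pivot rule guides the simplex method along a two-dimensional projection of the feasible region, and the rule is free to pick the projection. Black proved that this freedom does not help in the worst case: on some simple $n$-dimensional polytope with $3n$ facets, every shadow path from a given vertex to the optimum has at least $2^n$ edges. His proof takes a cube with an exponential shadow from the literature and modifies it by a sequence of non-explicit truncations. We give a short, self-contained proof by writing down the $3n$ inequalities. A telescoping sum puts the vertices of a Klee--Minty cube on a parabola, and completing a square then handles all projections at once. The coefficients are integers of at most $2n$ bits, so weakly polynomial shadow rules are excluded as well. The same parabola also yields Black's lower bounds for coherent paths and for steepest edge rules.
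\end{abstract}

\maketitle

\section{Introduction}

Smale's ninth problem asks for a strongly polynomial algorithm for linear programming \cite{Smale}, and the simplex method has long been studied with that goal in mind. The method maximizes $\bc\T\bx$ over a polytope by moving along improving edges, which are selected by a \textbf{pivot rule}. Among the best understood are the \textbf{shadow pivot rules} of Gass and Saaty \cite{GassSaaty}. Such a rule picks an auxiliary objective $\bw$ for which the starting vertex is optimal, and it tracks the optimum while $\bw$ is deformed linearly into $\bc$. These rules underlie Borgwardt's average case analysis \cite{Borgwardt} and the smoothed analysis of Spielman and Teng \cite{SpielmanTeng}.

Murty \cite{Murty} and Goldfarb \cite{Goldfarb} showed that one bad choice of $\bw$ can cost exponentially many pivots; see also \cite{AmentaZiegler, GHOT}. Black showed that all choices can be bad at once \cite[Theorem 1.1]{Black}. Our purpose is to give a simple proof of his theorem, in the following explicit form. The assumption $n \geq 2$ is necessary, since a segment has only two facets.

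\begin{theorem}
\label{thm:main}
Let $n \geq 2$, let $\bb = (1,3,7,\dots,2^n-1)$, and let $P \subseteq \R^n$ be defined by
\[
0 \leq x_i \leq b_i - 2(x_1 + \dots + x_{i-1}) \quad\text{and}\quad x_i \leq 2^n\,\bb\T\bx - 1 \qquad (i = 1,\dots,n).
\]
Then $P$ is a simple $n$-dimensional polytope with $3n$ facets, and the $n$ inequalities on the right are tight at a common vertex $\bv$. Every shadow path that starts at $\bv$ and maximizes $x_1 + \dots + x_n$ has length at least $2^n$.
\end{theorem}

The proof in \cite{Black} starts from Goldfarb's theorem, which it uses as a black box. It then shows that a long shadow path survives when $\bw$ moves in a small ball, and it fits a normal cone into that ball by an induction over $n$ vertex truncations, following the normal fan at each step. We keep Black's guiding idea, which is to give the starting vertex a thin normal cone, but we need none of these three steps. The exponential shadow comes from a one-line identity, the new facets are added together by a single formula, and the perturbation argument becomes the inequality $2^n - 1 < 2^n$.

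The construction in \cite{Black} gives no bound on the size of the coefficients, so it excludes only strongly polynomial shadow rules. The linear program in Theorem \ref{thm:main} has encoding length $O(n^3)$. Hence no shadow rule is even weakly polynomial when, as in \cite{Black}, the starting vertex is prescribed. This answers \cite[Open Problem 3.4]{Black}.

One may also fix both endpoints of the path and let both objectives vary. Following \cite{Black}, we call the resulting paths \textbf{coherent}. Cutting the cube at both ends recovers \cite[Theorem 1.2]{Black}.

\begin{theorem}
\label{thm:coherent}
Let $n \geq 2$. Some simple $n$-dimensional polytope $Q$ with $4n$ facets has vertices $\bv$ and $\bv'$ such that all coherent paths from $\bv$ to $\bv'$ have length greater than $2^n$. Moreover, a shadow of $Q$ with the images of $\bv$ and $\bv'$ on its boundary has at least $2^n - 2$ vertices.
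\end{theorem}

Black and Xue \cite{BlackXue} have since proved an exponential bound for the more demanding setting of coherent paths from the minimum to the maximum of a fixed objective. Their construction has quadratically many facets and also takes an exponential shadow as input.

Our cube gives Black's two steepest edge bounds too \cite[Theorems 1.3 and 1.4]{Black}. In the next statement, any given norm is covered once $R$ is large enough, and $R = 1$ covers simultaneously all norms with $\eta(e_1) = \dots = \eta(e_n) = 1$.

\begin{theorem}
\label{thm:steepest}
Let $n \geq 2$ and $R \geq 1$. There is a linear program over an $n$-dimensional combinatorial cube on which the $\eta$-steepest edge rule, started at the minimum, visits all $2^n$ vertices for every norm $\eta$ with $\max_i \eta(e_i) \leq R\,\eta(e_n)$.
\end{theorem}

Several ingredients have precedents. The first $2n$ inequalities of $P$ define a Klee--Minty cube \cite{KleeMinty}, written with the triangular matrix of ones and twos familiar from Murty's work \cite{Murty}. G\"artner, Helbling, Ota, and Takahashi \cite{GHOT} proved, by computing all edge directions, that a Klee--Minty cube has a shadow with $2^n$ vertices. Bach, Disser, Huiberts, and Mosis \cite{BDHM} used deformed products of polygons to build cubes whose vertices project to evenly spaced points of a parabola. Lemma \ref{lem:parabola} below is a short route to a cube with that property, and its recursion is a reflection in the spirit of \cite{BenTalNemirovski, KaibelPashkovich}. The points $(j,j^2)$ also form a standard shadow of a $0/1$-polytope \cite{KRSZ}, which Black combined with a thin normal cone in his work on monotone diameters \cite{BlackLattice}. We use none of these results in our proofs.

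\section{Background}

Let $\bv$ be a vertex of a polytope in $\R^n$, and let $\bw, \bc$ be nonzero vectors such that $\bv$ maximizes $\bw\T\bx$. A \textbf{shadow path} for $\bw$ and $\bc$ is a path $\bv = \bv^0, \bv^1, \dots, \bv^{\ell}$ along edges for which there are $0 = \lambda_0 \leq \lambda_1 \leq \dots \leq \lambda_{\ell+1} = 1$ such that $\bv^i$ maximizes $(1-\lambda)\bw + \lambda\bc$ for all $\lambda \in [\lambda_i, \lambda_{i+1}]$. Its \textbf{length} is $\ell$. This is the parametric description of the shadow rule used in \cite{GassSaaty, Black}, except that we also allow non-generic objectives with ties broken arbitrarily. A \textbf{coherent path} from $\bv$ to $\bv'$ is a shadow path, for any $\bw$ and $\bc$, that starts at $\bv$ and ends at $\bv'$. A \textbf{shadow} is the image of the polytope under a linear map onto $\R^2$.

We use three elementary facts; see \cite{Ziegler} for the basics on polytopes.
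\begin{itemize}
\item[(F1)] If a nonnegative combination of $\bw$ and $\bc$ has a unique maximizer, then that vertex lies on every shadow path for $\bw$ and $\bc$.
\item[(F2)] An objective maximized at a vertex is a nonnegative combination of the outer normals of the inequalities tight there.
\item[(F3)] Suppose that a nonempty polytope in $\R^n$ is defined by $m$ inequalities, each tight somewhere on it, and that at most $n$ are tight at any of its points. Then it is simple and $n$-dimensional with $m$ facets.
\end{itemize}
Fact (F1) is immediate from the definition, and it is unaffected by positive rescaling of $\bw$ and $\bc$. Fact (F2) is linear programming duality. For (F3), each vertex has exactly $n$ tight inequalities, and their normals are independent. Near that vertex the polytope is therefore a simplicial cone, and those inequalities define $n$ distinct facets.

Finally, for a norm $\eta$ on $\R^n$, the \textbf{$\eta$-steepest edge rule} moves from a vertex $\bz$ to the $\bc$-improving neighbor $\bz'$ with the largest \textbf{slope} $\bc\T(\bz'-\bz)/\eta(\bz'-\bz)$.

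\section{Exponentially Long Shadow Paths}

The plan is to find a cube whose vertices project to the points $(j,j^2)$, and then to cut off the vertex with $j = 0$ by $n$ almost parallel hyperplanes. Each tangent to the parabola at an integer point singles out one vertex by a margin of $1$. The hyperplanes are so close to parallel that no choice of $\bw$ at their common point can overcome this margin. See Figure \ref{fig:plane}.

Throughout, $n \geq 2$, $M = 2^n$, $N = 2^n - 1$, and $b_i = 2^i - 1$, and $\one$ is the all ones vector. For $\bx \in \R^n$, write $s_i = x_1 + \dots + x_i$, so that $s_0 = b_0 = 0$ and $s_n = \one\T\bx$. Let
\[
K = \{\bx \in \R^n : 0 \leq x_i \leq b_i - 2s_{i-1} \text{ for } i = 1,\dots,n\}.
\]

\begin{lem}
\label{lem:parabola}
The set $K$ is a combinatorial cube in which the two bounds on each $x_i$ define opposite facets. Its vertices can be labeled $\bu_0 = \zero, \bu_1, \dots, \bu_N$ so that
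\[
\one\T\bu_j = j \quad\text{and}\quad \bb\T\bu_j = j^2.
\]
\end{lem}

\begin{proof}
The $i$th pair of inequalities says that $s_{i-1} \leq s_i \leq b_i - s_{i-1}$. The earlier pairs imply $0 \leq s_{i-1} \leq b_{i-1} < b_i/2$, so this interval has positive length. Thus $K$ is a combinatorial cube, and its vertices arise by choosing one endpoint for each $i$ in turn.

If $s_{i-1}$ runs through $0,\dots,b_{i-1}$, then the lower endpoint runs through the same values and the upper endpoint runs through $b_i, \dots, b_{i-1}+1$. By induction, $s_n$ takes each value $0,\dots,N$ at exactly one vertex. Finally, at a vertex $\bx$ every term of the following sum has a zero factor:
\[
0 = \sum_{i=1}^n (s_i - s_{i-1})(b_i - s_{i-1} - s_i) = \sum_{i=1}^n \left(b_i x_i - s_i^2 + s_{i-1}^2\right) = \bb\T\bx - s_n^2. \qedhere
\]
\end{proof}

The polytope $P$ of Theorem \ref{thm:main} is obtained from $K$ by imposing the $n$ \textbf{cuts} $x_i \leq h(\bx)$, where $h(\bx) = M\bb\T\bx - 1$.

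\begin{lem}
\label{lem:cuts}
The polytope $P$ is simple and $n$-dimensional, and its $3n$ inequalities define distinct facets. All cuts are tight at a vertex $\bv$ of $P$, and all hold strictly at every $\bx \in K$ with $\one\T\bx \geq 1/2$. In particular, $\bu_1,\dots,\bu_N \in P$.
\end{lem}

\begin{proof}
Let $\bx \geq \zero$. If $s_n \geq 1/2$, the cuts hold strictly, since $h(\bx) \geq 4s_n - 1 > s_n \geq x_i$. If $s_n < 1/2$, the upper bounds of $K$ hold strictly, since $x_i + 2s_{i-1} \leq 2s_n < b_i$. Also $h > 0$ on $P$, because $h(\bx) \leq 0$ would force $\bx = \zero$, which violates the cuts. So on $P$ the $i$th cut is never tight together with either bound on $x_i$ in $K$. Hence at most one inequality with each index $i$ is tight at any point of $P$.

The equations $x_1 = \dots = x_n = h(\bx)$ have the unique solution $\bv = \one/(M\bb\T\one - 1)$. It is positive with coordinate sum at most $n/(4n-1) < 1/2$, so it lies in $P$ and is a vertex. Each inequality of $K$ is tight at two or more vertices of $K$, hence at some $\bu_j \in P$. Now (F3) applies.
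\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider a shadow path from $\bv$ for $\bw$ and $\bc = \one$. The cuts have outer normals $e_i - M\bb$. By (F2), after positive rescaling,
\begin{equation}
\label{eq:w}
\bw = \bp - M\bb \quad\text{for some } \bp \geq \zero \text{ with } \one\T\bp = 1.
\end{equation}
Fix $k \in \{1,\dots,N\}$. By Lemma \ref{lem:parabola}, for all $j$,
\[
(\bw + 2Mk\,\bc)\T\bu_j = Mk^2 - M(j-k)^2 + \bp\T\bu_j, \qquad\text{and}\qquad 0 \leq \bp\T\bu_j \leq j < M.
\]
This value is at least $Mk^2$ for $j = k$ and less than $Mk^2$ for $j \neq k$. So $\bu_k$ is the unique maximizer of $\bw + 2Mk\,\bc$ on $K$, and therefore on $P$. By (F1), the path contains $\bu_1,\dots,\bu_N$.

No cut is tight at these vertices, whereas $n$ cuts are tight at $\bv$ and $n - 1 \geq 1$ are tight at the next vertex of the path. The path thus has at least $N + 2 = 2^n + 1$ vertices, and its length is at least $2^n$.
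\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[xscale=2.4,yscale=1.1]
\draw[dashed] (0,.6) -- (0,0) -- (.5,0);
\draw[thick] (.12,.28) -- (0,.6) -- (0,3);
\draw[very thick,violet] (.12,.28) -- (.5,0) -- (1,0) -- (1,1) -- (0,3);
\node[circle,fill,red,inner sep=1.5pt] at (.12,.28) {};
\node[above right] at (.12,.28) {$\bv$};
\node[left] at (0,0) {$\bu_0$};
\node[right] at (1,0) {$\bu_1$};
\node[right] at (1,1) {$\bu_2$};
\node[left] at (0,3) {$\bu_3$};
\end{tikzpicture}
\hskip.7in
\begin{tikzpicture}[xscale=1.1,yscale=.367]
\draw[thick] (0,0) -- (1,1) -- (2,4) -- (3,9) -- cycle;
\node[left] at (0,0) {$(0,0)$};
\node[right] at (1.05,.9) {$(1,1)$};
\node[right] at (2,4) {$(2,4)$};
\node[right] at (3,9) {$(3,9)$};
\end{tikzpicture}
\caption{The case $n = 2$. On the left is $P$, with the cuts enlarged and the shadow path $(\frac{1}{15},\frac{1}{15})$, $(\frac13,0)$, $(1,0)$, $(1,1)$, $(0,3)$ highlighted. On the right is the shadow of $K$ under $\bx \mapsto (\one\T\bx, \bb\T\bx)$.}
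\label{fig:plane}
\end{figure}

This completes the proof of the main theorem. To let $\bc$ vary as well, we use a symmetry of $K$ to copy the cuts to the other end of the parabola.

\begin{proof}[Proof of Theorem \ref{thm:coherent}]
The affine involution $\rho(\bx) = (x_1,\dots,x_{n-1},\, N - 2s_{n-1} - x_n)$ exchanges the two bounds on $x_n$, so it preserves $K$. Since $\one\T\rho(\bx) = N - \one\T\bx$, it sends $\bu_j$ to $\bu_{N-j}$. Let $Q = P \cap \rho(P)$ and $\bv' = \rho(\bv)$. Then $Q$ is defined by the inequalities of $K$, the $n$ cuts, and their $n$ mirror images.

On $K$, the cuts hold strictly where $\one\T\bx \geq 1/2$, and the mirrored cuts hold strictly where $\one\T\bx \leq N - 1/2$. So $Q$ contains $\bv, \bv', \bu_1,\dots,\bu_{N-1}$, and by Lemma \ref{lem:cuts} at most $n$ inequalities are tight at any point of $Q$. Each inequality of $K$ is tight at the midpoint of two distinct vertices of $K$, and every such midpoint lies in $Q$. By (F3), $Q$ is simple and $n$-dimensional with $4n$ facets.

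Let $\bw$ and $\bc$ be nonzero objectives maximized on $Q$ at $\bv$ and $\bv'$ respectively. We may assume that $\bw$ has the form \eqref{eq:w}. The affine function $\bc\T\rho(\bx)$ is also maximized at $\bv$, so after rescaling it equals $(\bq - M\bb)\T\bx$ plus a constant, where $\bq \geq \zero$ and $\one\T\bq = 1$. Fix $k \in \{1,\dots,N-1\}$ and let $\lambda = k/N$. Since $(1-\lambda)j^2 + \lambda(N-j)^2 = (j-k)^2 + k(N-k)$, we have
\[
\big((1-\lambda)\bw + \lambda\bc\big)\T\bu_j = \gamma - M(j-k)^2 + \big[(1-\lambda)\,\bp\T\bu_j + \lambda\,\bq\T\bu_{N-j}\big]
\]
with $\gamma$ independent of $j$. The term in brackets lies in $[0,M)$, so $\bu_k$ is again the unique maximizer on $K$, and hence on $Q$.

By (F1), a coherent path from $\bv$ to $\bv'$ contains $\bu_1,\dots,\bu_{N-1}$. Its first two vertices lie on cuts and its last two lie on mirrored cuts, so it has at least $N + 3$ vertices and length at least $2^n + 1$.

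Finally, suppose that $\pi(\bv)$ and $\pi(\bv')$ lie on the boundary of a shadow $\pi(Q)$. Supporting lines at these points give objectives $\bw$ and $\bc$ as above that factor through $\pi$. Each of $\bu_1,\dots,\bu_{N-1}$ is then the unique maximizer of an objective that factors through $\pi$, so their images are $2^n - 2$ distinct vertices of $\pi(Q)$.
\end{proof}

Like Black's examples, ours have at least $n$ more facets than a cube. Our argument therefore does not settle the following question.

\begin{op}[{Black \cite[Open Problem 3.5]{Black}}]
Can a combinatorial cube have two vertices that are joined only by exponentially long shadow paths?
\end{op}

\section{Steepest Edge Lower Bounds from the Same Cube}

We follow Black's approach \cite[Section 4]{Black} of compressing the cube toward a line, so that a norm essentially measures progress along that line. On the parabola, the steepest chord out of a vertex is visibly the shortest one, and the amount of compression needed can be written down.

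\begin{proof}[Proof of Theorem \ref{thm:steepest}]
Let $\theta = 1/(4N)$ and $\varepsilon = \theta/(2RN)$, and define the invertible linear map
\[
A\bx = (\varepsilon x_1, \dots, \varepsilon x_{n-1}, \one\T\bx).
\]
Our cube is $AK$, with vertices $\bz_j = A\bu_j$. Define $\bc$ by $\bc\T A\bx = (2N\one - \bb)\T\bx$. By Lemma \ref{lem:parabola},
\[
\bc\T(\bz_j - \bz_k) = (j-k)(2N - j - k),
\]
which is positive exactly when $j > k$. In particular, $\bz_0$ is the minimum. Fix $k < N$. The objective $(2k+1)\one - \bb$ has value $j(2k+1-j)$ at $\bu_j$, which is largest exactly for $j \in \{k,k+1\}$. So $\bz_{k+1}$ is an improving neighbor of $\bz_k$, and it remains to show that the rule chooses it.

Rescale $\eta$ so that $\eta(e_n) = 1$. For $j > k$, the triangle inequality gives
\[
\big|\eta(\bz_j - \bz_k) - (j-k)\big| \leq \varepsilon R\,\|\bu_j - \bu_k\|_1 \leq 2\varepsilon RN = \theta.
\]
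Let $m = 2N - 2k - 1$. The slope from $\bz_k$ to $\bz_{k+1}$ is at least $m/(1+\theta)$, and the slope to any $\bz_j$ with $j \geq k+2$ is at most $(m-1)/(1-\theta)$. The former is larger because $(2m-1)\theta < 1$. Hence the rule visits $\bz_0, \bz_1, \dots, \bz_N$.
\end{proof}

\end{document}
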